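# LOW-RANK MATRIX RECOVERY BELOW THE DEGREES OF FREEDOM: ADAPTIVE MEASUREMENTS IN PLACE OF SUBSPACE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The degrees of freedom (DoF) of a low-rank model are widely treated as the information-theoretic limit for recovery from linear measurements. For a real rank-$r$ matrix of size $m\times n$ with $r_1$ known column directions, the DoF equal $nr+(m-r)(r-r_1)$. The second term is the price of not knowing the whole column space. We show that adaptive linear measurements can avoid this price when a small relative error $\delta$ is allowed. We give a randomized polynomial-time method whose error never exceeds $\delta$. On square matrices of fixed rank, it uses a fraction $1-\Omega(1/\log^2(2/\delta))$ of the DoF on average. When $n/m$ is at least a constant times $r^{\gamma}\log^2(2/\delta)$, for any fixed $\gamma>0$, it removes all but an arbitrarily small fraction of the second term. For wider matrices we determine the optimal counts exactly. At high accuracy, nonadaptive designs need the full DoF, whereas adaptive designs need exactly $nr$ measurements, with or without a prior. We also prove that the DoF become necessary for adaptive designs once $\log(1/\delta)$ exceeds a polynomial in the dimensions.

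## 1 INTRODUCTION

Low-rank matrix recovery asks for a rank-$r$ matrix $\mathbf M\in\mathbb R^{m\times n}$, given scalar measurements

$$y_j=\langle \mathbf A_j,\mathbf M\rangle,\qquad j=1,\dots,K. \tag{1}$$

Convex methods succeed with $\mathcal O(r(m+n))$ random measurements (Candès & Plan, 2011). The dimension $r(m+n-r)$ of the model serves as the limit against which methods are judged (Eldar et al., 2012; Romanov & Gavish, 2018).

Prior knowledge of the column space lowers this limit. Anonymous (2026) showed that if an $r_1$-dimensional subspace of $\operatorname{col}(\mathbf M)$ is known, then the DoF are

$$D=nr+S,\qquad S=(m-r)(r-r_1). \tag{2}$$

That work also gave a method, DORM, that recovers $\mathbf M$ exactly from $D$ measurements, and it proposed (2) as the measure of what a prior is worth. By this measure, completing the prior saves $S$ measurements.

The lower bound rests on the fact that fewer than $D$ equations leave a solution set of positive dimension. This rules out zero error, but it says nothing about the size of that set. In a linear model the distinction disappears, because an affine space of positive dimension is unbounded. A linear section of the real low-rank matrices, however, can be a tiny sphere. We therefore ask: how many measurements are needed to reach a prescribed high accuracy, and how many of them does a prior save?

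The answer depends on whether $\mathbf A_j$ may be chosen after seeing $y_1,\dots,y_{j-1}$. To see why, consider a rank-one $2\times n$ matrix with columns $(v_j,zv_j)^T$, which has $n+1$ parameters. Once $v_1\neq 0$ is measured, $z$ is a linear function of the matrix. If we next observe $y=v_2-\mu z$, then $zv_2=yz+\mu z^2$, so $z^2$ has also become a linear function of the matrix. Continuing gives access to all polynomials in $z$ up to a chosen degree. Now measure the sum of a bounded $v_j$ and a polynomial in $z$ that is close to a large step. The result reveals $v_j$ to high accuracy, and it also reveals one binary digit of $z$. Each measurement is charged to some $v_j$, and none is charged to $z$.

We develop this observation into the following results, where $q=r-r_1$.

- **Recovery below the DoF.** We construct an adaptive method whose relative error is always at most $\delta$. It saves nearly $q\min\{m-r,\,n/L\}$ measurements on average, where $L=\mathcal O(q^\gamma\log^2(2/\delta))$ and $n\ge Lq$ (Theorem 4.2). For $n\ge Lm$, this is nearly the whole value of a complete prior.
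- **Exact measurement counts.** For sufficiently wide matrices at high accuracy, the optimal count is exactly $nr$ for adaptive designs and exactly $nr+S$ for nonadaptive designs (Theorem 4.3). In this regime, the prior saves an adaptive design nothing.
- **Lower bounds for all designs.** With even one measurement fewer than $D$, nonadaptive designs incur inverse-polynomial error (Theorem 3.1), and adaptive designs incur error at least $\exp(-\mathcal O(D^4))$ (Theorem 3.2).

Appendix A discusses related work and the origins of our tools. Appendix B contains all proofs.

## 2 DEGREES OF FREEDOM AND MEASUREMENT COMPLEXITY

Fix $0\le r_1<r\le\min\{m,n\}$ and an $r_1$-dimensional subspace $\mathcal U_1\subseteq\mathbb R^m$. Let $[\mathbf U_1,\mathbf U_\perp]$ be an orthogonal matrix with $\operatorname{col}(\mathbf U_1)=\mathcal U_1$. The model is

$$\mathcal M=\{\mathbf M\in\mathbb R^{m\times n}:\operatorname{rank}(\mathbf M)=r,\ \mathcal U_1\subseteq\operatorname{col}(\mathbf M)\}.$$

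The case $r_1=0$ means that there is no prior.

A *scheme* draws a random seed, takes noiseless measurements (1), and outputs $\widehat{\mathbf M}$. All of its rules are Borel measurable. It is *nonadaptive* if the $\mathbf A_j$ depend only on the seed, and *adaptive* if they may also depend on earlier outcomes. For $\delta\in(0,1)$, the scheme *succeeds* if

$$\|\widehat{\mathbf M}-\mathbf M\|_F\le\delta\|\mathbf M\|_F. \tag{3}$$

Let $K_{\rm ad}(\delta)$ be the least measurement budget with which an adaptive scheme succeeds with probability at least $2/3$ for each $\mathbf M\in\mathcal M$. Define $K_{\rm non}(\delta)$ in the same way for nonadaptive schemes.

We call a scheme *$\delta$-certified* if (3) holds for every seed and every $\mathbf M\in\mathcal M$. Its number of measurements may be random. When it stops, its output approximates every matrix in $\mathcal M$ that is consistent with the data.

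The following proposition records the elementary bounds.

**Proposition 2.1.** *We have $K_{\rm ad}(\delta)\le K_{\rm non}(\delta)\le D$. A $\delta$-certified scheme always takes at least $nr$ measurements. If $\delta\le 1/(10\sqrt{nr})$, then $K_{\rm ad}(\delta)\ge nr$.*

With a complete prior, $nr$ measurements suffice. The question is therefore where the true counts lie between $nr$ and $nr+S$.

## 3 LOWER BOUNDS UNDER COLUMN-SUBSPACE PRIOR INFORMATION

This section identifies two situations in which the DoF remain necessary for approximate recovery. Neither result restricts the measurement matrices or the computational power of the decoder.

### 3.1 NONADAPTIVE MEASUREMENTS

For a fixed design, the solution set through a typical matrix contains a nearly straight arc of inverse-polynomial length. This leads to the following bound.

**Theorem 3.1.** *If $\delta\le10^{-8}D^{-7}$, then $K_{\rm non}(\delta)=D$.*

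### 3.2 ADAPTIVE MEASUREMENTS

An adaptive scheme can shrink the solution set much further. The gain from a single measurement is nevertheless limited by the algebraic complexity of that set.

**Theorem 3.2.** *There is an absolute constant $c_0$ such that $K_{\rm ad}(\delta)=D$ whenever $\delta\le\exp(-c_0D^4)$.*

## 4 MATRIX RECOVERY BELOW THE DEGREES OF FREEDOM

We now construct a method that we call certified adaptive recovery (CAR).

### 4.1 POLYNOMIALS AS LINEAR MEASUREMENTS

Put $m'=m-r_1$, and let $\mathbf O_1$ and $\mathbf O_2$ be independent Haar orthogonal matrices of sizes $m'$ and $n$. The matrix $\mathbf M$ is determined by $\mathbf R_1=\mathbf U_1^T\mathbf M$ and by the rank-$q$ matrix $\mathbf X=\mathbf O_1\mathbf U_\perp^T\mathbf M\mathbf O_2$. The leading $q\times q$ block $\mathbf C$ of $\mathbf X$ is almost surely invertible, and then

$$\mathbf X=\begin{bmatrix}\mathbf C&\mathbf W\\ \mathbf{ZC}&\mathbf{ZW}\end{bmatrix}=\mathbf{PR},\qquad \mathbf P=\begin{bmatrix}\mathbf I_q\\ \mathbf Z\end{bmatrix},\quad \mathbf R=[\mathbf C\ \ \mathbf W]. \tag{4}$$

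The matrices $\mathbf R_1,\mathbf C,\mathbf W$ have $nr$ entries in total. The $S$ entries of $\mathbf Z\in\mathbb R^{(m-r)\times q}$ describe the unknown part of the column space.

Call a function of $\mathbf M$ *available* if the scheme knows an affine function that agrees with it on all matrices in $\mathcal M$ consistent with the outcomes so far. Evaluating an available function costs one measurement (1). Linear combinations of available functions are available. Once $\mathbf C$ is known, all entries of $\mathbf Z$, $\mathbf W$ and $\mathbf{ZW}$ are available.

We choose a set $E\subseteq[m-r]\times[q]$ of *active* positions, whose entries $Z_e$ we hope never to measure. An entry of $\mathbf{ZW}$ is a sum of $q$ products, so we need a way to isolate one of them.

**Definition 4.1.** *A subset of $E$ is an induced matching if $(i,\alpha')\notin E$ whenever $(i,\alpha)$ and $(i',\alpha')$ are distinct members of that subset.*

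Members of an induced matching lie in distinct rows and distinct columns. We partition $E$ into $\chi$ induced matchings, which we call *classes*. Singletons are always allowed as classes.

### 4.2 CAR VIA ADAPTIVE MEASUREMENT MATRICES

The method takes an integer group size $k\ge1$ and a tolerance $p\in(0,1)$. Set

$$\eta=\frac{\delta p^2}{20q^4},\qquad B=\Big(\frac k\eta\Big)^2,\qquad T=\Big\lceil\log_2\frac{4B}{\eta}\Big\rceil,\qquad w=\frac{p}{4kT}. \tag{5}$$

For $w,\nu\in(0,1/2)$, there is an efficiently computable polynomial of degree $\mathcal O(w^{-1}\log(1/\nu))$ that is within $\nu$ of $\operatorname{sign}(t)$ on $w\le|t|\le1$ (Gilyén et al., 2019). Choose such a polynomial $g$ with

$$|g(t)-\operatorname{sign}(t)|\le\frac{\eta}{2B}\qquad\text{for } w\le|t|\le1. \tag{6}$$

Let $d$ be the least positive even integer with $d\ge\deg g$ and $d\ge(\log k)/(2w)$. Then

$$d+T=\mathcal O\Big(\frac kp\log^2\frac{2kq}{p\delta}\Big). \tag{7}$$

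We reserve $d+T$ columns of $\mathbf W$ for each class, which requires the following condition.

**Assumption 4.1.** $(d+T)\chi\le n-q$.

CAR has four stages.

**(i) Direct measurements.** Measure $\mathbf R_1$ and $\mathbf C$. In the null event that $\mathbf C$ is singular, measure all of $\mathbf M$ and stop. Otherwise, measure $Z_e$ for every $e\notin E$. Put $\sigma=\|\mathbf C\|_F$, draw $\theta$ uniformly from $[0,1/2]$, and define the available functions

$$\zeta_e=\frac{Z_e+B}{4B}+\theta,\qquad e\in E.$$

**(ii) Construction of powers.** For each class and each $h=1,\dots,d-1$, take an unused reserved column $j$. For every $\alpha\in[q]$, measure

$$y_\alpha=\begin{cases}W_{\alpha j}-\eta\sigma\,\zeta_e^{\,h},&\text{if the class contains a position }e=(i,\alpha),\\ W_{\alpha j},&\text{otherwise.}\end{cases} \tag{8}$$

**Lemma 4.1.** *Each function in (8) is available when it is measured. After stage (ii), every polynomial of degree at most $d$ in a single variable $\zeta_e$ is available.*

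**(iii) Extraction of digits.** For each $e=(i,\alpha)\in E$, start from $I_{e,0}=[0,1]$. For $t=1,\dots,T$, let $c$ be the midpoint of $I_{e,t-1}$. Let $j$ be the $t$-th reserved column of the class of $e$ that was not used in stage (ii). Measure

$$y=W_{\alpha j}+2B\sigma\,g\big(2^t(\zeta_e-c)\big). \tag{9}$$

If $y\ge0$, set $s_{e,t}=1$ and let $I_{e,t}$ be the right half of $I_{e,t-1}$. Otherwise, set $s_{e,t}=-1$ and take the left half.

Then measure directly every entry of $\mathbf W$ that was not used in (8) or (9). Exactly one measurement has been charged to each entry of $\mathbf W$, so the count at this point is $D-|E|$.

**(iv) Certification.** Split $E$ into $\lceil|E|/k\rceil$ groups of size at most $k$. For each $e\in E$, define

$$J_e=\{\zeta\in I_{e,T}:\operatorname{dist}(2^t\zeta,\mathbb Z)\ge w\ \text{ for }t=1,\dots,T\}.$$

Each condition cuts out a subinterval of the dyadic interval $I_{e,T}$, so $J_e$ is a closed interval, possibly empty. If every $J_e$ in a group $G$ has positive length, let $\ell_e$ map $J_e$ affinely onto $[-1,1]$, and take the single measurement

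$$y_G=\sum_{e\in G}\ell_e(\zeta_e)^d. \tag{10}$$

*Accept* the group if $y_G\le1$, and *reject* it in all other cases.

- For a rejected group, measure all of its entries $Z_e$. The associated entries of $\mathbf W$ then follow exactly from (8) and (9).
- For an accepted group, estimate $\zeta_e$ by the midpoint of $I_{e,T}$. Estimate an entry of $\mathbf W$ in (8) by $y_\alpha$, and an entry in (9) by $y-2B\sigma s_{e,t}$.

These estimates define $\widehat{\mathbf P}$, $\widehat{\mathbf R}$ and $\widehat{\mathbf X}=\widehat{\mathbf P}\widehat{\mathbf R}$. Finally, put $\beta_1=\eta\sqrt{qm'}$ and $\beta_2=\eta\sigma\sqrt{qn}$, and test whether

$$\beta:=\beta_2\|\widehat{\mathbf P}\|_F+\beta_1\|\widehat{\mathbf R}\|_F+\beta_1\beta_2\le\tfrac12\delta\|\widehat{\mathbf X}\|_F. \tag{11}$$

The test takes no measurement. If it fails, measure the remaining entries of $\mathbf Z$ and compute $\widehat{\mathbf X}=\mathbf X$ exactly.

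**Algorithm 1** CAR

Input: $\mathbf U_1$, $r$, $\delta$; the set $E$ and its classes; parameters $k,p$

1. Draw $\mathbf O_1,\mathbf O_2,\theta$. Measure $\mathbf R_1$, $\mathbf C$ and the inactive entries of $\mathbf Z$.
2. Make the powers of each $\zeta_e$ available by (8).
3. Read $T$ digits of each $\zeta_e$ by (9), and measure the unused entries of $\mathbf W$.
4. Test each group by (10), and measure the entries of the rejected groups.
5. Form $\widehat{\mathbf X}$. If (11) fails, measure the rest of $\mathbf Z$ and recompute $\widehat{\mathbf X}$.

Output: $\widehat{\mathbf M}=\mathbf U_1\mathbf R_1+\mathbf U_\perp\mathbf O_1^T\widehat{\mathbf X}\mathbf O_2^T$

**Theorem 4.1 (Recovery guarantee for CAR).** *Under Assumption 4.1, CAR is $\delta$-certified and uses polynomially many real arithmetic operations. For every $\mathbf M\in\mathcal M$, its number $K$ of measurements satisfies*

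$$\mathbb E K\le D-|E|+\lceil|E|/k\rceil+6p|E|. \tag{12}$$

No bound on the norm, coherence or condition number of $\mathbf M$ is required.

### 4.3 MEASUREMENT SAVINGS

It remains to choose a large active set with few classes. We use a bipartite form of the construction of Alon et al. (2013).

**Lemma 4.2.** *For $\gamma,\varepsilon\in(0,1)$, there is a constant $A_0$ with the following property. For all integers $a,q\ge1$, some $E\subseteq[a]\times[q]$ with $|E|\ge(1-\varepsilon)aq$ can be partitioned into at most $A_0(a+q)q^\gamma$ induced matchings.*

Combining this lemma with Theorem 4.1 gives the main result.

**Theorem 4.2 (Recovery below the DoF).** *For $\gamma,\varepsilon\in(0,1)$, there is a constant $A=A(\gamma,\varepsilon)$ with the following property. Let $\delta\in(0,1)$, put $L=Aq^\gamma\log^2(2/\delta)$, and suppose that $n\ge Lq$. Then there is a polynomial-time $\delta$-certified adaptive scheme such that, for every $\mathbf M\in\mathcal M$,*

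$$\mathbb E K\le D-(1-\varepsilon)\,q\min\{m-r,\lfloor n/L\rfloor\}+1. \tag{13}$$

*In particular, if $n\ge Lm$, then*

$$nr\le\mathbb E K\le nr+\varepsilon S+1. \tag{14}$$

**Remark 4.1.** Take $m=n$, $r_1=0$ and $\varepsilon=1/2$. Then (13) gives $\mathbb EK\le(1-\frac1{8L})D+1$. Thus, for fixed rank, small $\alpha>0$ and all large $n$, an expected $(1-\alpha)D+1$ measurements give certified error $\exp(-\Omega(\alpha^{-1/2}))$.

For wider matrices, the term $S$ disappears entirely.

**Theorem 4.3 (Exact measurement counts).** *There is an absolute constant $c_1$ with the following property. Suppose that $S\ge1$ and $n\ge c_1S^2\log^2(2S/\delta)$. Then $K_{\rm ad}(\delta)\le nr$, and some $\delta$-certified scheme stops after $nr+1$ measurements with probability at least $2/3$. If also $\delta\le10^{-8}D^{-7}$, then*

$$K_{\rm ad}(\delta)=nr,\qquad K_{\rm non}(\delta)=nr+(m-r)(r-r_1). \tag{15}$$

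**Remark 4.2.** Fix $m>r$ and let $n$ grow. Without any prior, $nr$ adaptive measurements reach error $\exp(-\Omega(\sqrt n))$. The same number is necessary at that accuracy even when the column space is known, since the lower bound in Proposition 2.1 uses a single column space. With this budget, nonadaptive designs have error $\Omega(n^{-7})$, and no design has error below $\exp(-\mathcal O(n^4))$.

## 5 CONCLUSION

The DoF give the exact cost of high-accuracy recovery for nonadaptive designs, but not for adaptive ones. On wide matrices, adaptivity replaces a subspace prior, because the measurements spent on the coefficients also reveal the column space to exponentially small error.

Two limitations remain. First, CAR uses exact measurements with coefficients of widely different sizes, and we claim no robustness to noise. Theorem 3.1 holds in the same model, so exact arithmetic alone does not explain the savings. Second, our counts are sharp only for wide matrices. For square matrices, we do not know whether a fixed fraction of the DoF can be saved while $\delta\to0$ as the dimensions grow.

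## A RELATED WORK

Earlier sharp counts concern exact recovery from nonadaptive measurements. Eldar et al. (2012) and Riegler et al. (2015) showed that one random measurement beyond the DoF identifies a fixed matrix. Rong et al. (2017) studied injectivity almost everywhere, and Xu (2015) studied injectivity on all low-rank matrices. Subspace priors were used by Xu et al. (2013) and Eftekhari et al. (2018), among others. Our model and the count (2) are those of Anonymous (2026).

For deterministic recovery on convex symmetric classes, adaptive linear measurements improve the worst-case error by at most a factor of two (Novak, 1996). Adaptivity reduces logarithmic factors in sparse recovery (Indyk et al., 2011) and weakens coherence requirements in matrix completion (Krishnamurthy & Singh, 2013). Kacham & Woodruff (2023) proved tradeoffs between rounds and measurements for noisy matrix sensing. We know of no earlier method that certifies high-accuracy recovery of a low-rank matrix from fewer linear measurements than its DoF.

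The closest result in spirit is due to Krieg et al. (2024). They recover a vector to any prescribed accuracy from logarithmically many adaptive *nonlinear* continuous measurements. Our measurements are linear, so every nonlinear function we use must be built from the rank constraint and paid for within the budget.

Several tools come from elsewhere. Revealing a masked value and then correcting a product by linear terms, as in (8), resembles the multiplication protocol of Beaver (1991). Lemma 4.2 is the construction of Alon et al. (2013). The comparison of successive derivatives in Section B.2 follows an idea of Kane (2011). The curve of smallest gradients in Section B.3 is the talweg used by D'Acunto & Kurdyka (2006).

## B PROOFS OF MAIN RESULTS

### B.1 Proof of Proposition 2.1

*Proof.* Measure $\mathbf R_1$ and the blocks $\mathbf C$, $\mathbf W$, $\mathbf{ZC}$ of (4). This variant of DORM is nonadaptive, takes $D$ measurements, and recovers $\mathbf M$ almost surely.

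Suppose that a scheme stops on $\mathbf M$ after fewer than $nr$ measurements. These measurements all vanish on some nonzero $\mathbf N$ with columns in $\operatorname{col}(\mathbf M)$. For all but finitely many $t$, the matrix $\mathbf M+t\mathbf N$ lies in $\mathcal M$ and produces the same output. Its relative error tends to $1$ as $t\to\infty$, so the scheme is not $\delta$-certified.

For the last claim, fix an $r$-dimensional space containing $\mathcal U_1$. Let $\mathbf M$ be standard Gaussian in the $nr$-dimensional space of matrices with columns in it. Given the seed and fewer than $nr$ adaptive outcomes, $\mathbf M$ is still Gaussian with variance one in some direction. Hence $\mathbb P(\|\widehat{\mathbf M}-\mathbf M\|_F\le u)\le u$ for all $u>0$. Also, $\mathbb P(\|\mathbf M\|_F>4\sqrt{nr})\le1/16$. The success probability is therefore at most $1/16+4\delta\sqrt{nr}<2/3$. □

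### B.2 Proof of Theorem 3.1

Both lower bounds use the following family. Let $x\in\mathcal Q=(0,1)^D$ list the entries of $\mathbf R_1$, $\mathbf C-2q\mathbf I_q$, $\mathbf W$ and $\mathbf Z$. With $\mathbf P$ and $\mathbf R$ as in (4), put

$$\mathbf M(x)=\mathbf U_1\mathbf R_1+\mathbf U_\perp\mathbf{PR}.$$

Then $\mathbf M(x)\in\mathcal M$ for almost every $x$, and every measurement is a polynomial of degree at most two in $x$. By averaging over the seed, it suffices to show that a deterministic scheme with $K<D$ succeeds on a subset of $\mathcal Q$ of volume at most $0.6$.

**Lemma B.1.** *If one output satisfies (3) for both $\mathbf M(x)$ and $\mathbf M(x')$, then $\|x-x'\|\le36D^2\delta$.*

*Proof.* We have $\|\mathbf Z\|_F\le\sqrt D$ and $\|\mathbf C^{-1}\|_2\le1$. Moreover,

$$\|\mathbf M(x)\|_F\le(1+\sqrt D)(\sqrt D+2q^{3/2})\le6D^{3/2}.$$

The identity $(\mathbf Z-\mathbf Z')\mathbf C=(\mathbf{ZC}-\mathbf Z'\mathbf C')-\mathbf Z'(\mathbf C-\mathbf C')$ now gives

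$$\|x-x'\|\le(2+\sqrt D)\|\mathbf M(x)-\mathbf M(x')\|_F\le3\sqrt D\cdot12\delta D^{3/2}.\qquad\square$$

**Lemma B.2.** *Let $P$ be a vector-valued polynomial of degree at most $D$ on $\mathbb R^D$. For each $i$ and each $\lambda>0$, the set $\{x\in\mathcal Q:\|\partial_iP(x)\|>\lambda\|P(x)\|\}$ has volume at most $16D^2/\lambda$.*

*Proof.* Let $h$ be a scalar univariate polynomial of degree at most $D$. The inequality $|h'|>\lambda|h|/4$ can hold only within distance $4D/\lambda$ of a complex root of $h$. It therefore holds on a set of length at most $8D^2/\lambda$.

Apply this on lines parallel to the $i$-th axis to $h=\langle u,P\rangle$, where $u$ is standard Gaussian. At any fixed point, with probability greater than $1/2$, both $|\langle u,\partial_iP\rangle|\ge\|\partial_iP\|/2$ and $|\langle u,P\rangle|\le2\|P\|$ hold. Fubini's theorem completes the proof. □

*Proof of Theorem 3.1.* Suppose that $K<D$. Among the measurement polynomials, choose a maximal family whose gradients are generically independent. Extend it by coordinate functions to such a family $f_1,\dots,f_{D-1}$. Define $\omega$ by

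$$\langle\omega(x),v\rangle=\det(\nabla f_1(x),\dots,\nabla f_{D-1}(x),v).$$

This is a nonzero polynomial vector field of degree less than $D$. It is divergence-free, because $df_1\wedge\dots\wedge df_{D-1}$ is closed. By maximality, it is orthogonal to the gradient of every measurement.

Apply Lemma B.2 with $\lambda=1600D^4$ to the derivative tensors $\nabla^j\omega$, for $0\le j<D$, in every coordinate direction. Outside a set of volume $0.01$, their Hilbert–Schmidt norms satisfy $\|\nabla^j\omega(x)\|\le(\lambda\sqrt D)^j\|\omega(x)\|$ for all $j$. Put $\rho=10^{-6}D^{-5}$. At these points, Taylor's formula gives

$$\|\omega(x+v)-\omega(x)\|\le(e^{\lambda\sqrt D\rho}-1)\|\omega(x)\|\le0.01\|\omega(x)\|\qquad\text{for }\|v\|\le\rho. \tag{16}$$

Let $\mathcal G$ consist of those points that also have $\omega(x)\ne0$ and distance more than $\rho$ from the boundary of $\mathcal Q$. Then $\operatorname{vol}(\mathcal G)\ge0.98$.

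Let $\Phi$ be the time-$\rho$ flow of $\omega/\|\omega\|$. It is injective and preserves all measurements. By (16), it maps $\mathcal G$ into $\mathcal Q$ and moves each point of $\mathcal G$ by at least $0.98\rho>36D^2\delta$. Since $\operatorname{div}\omega=0$, Liouville's formula gives

$$\det\nabla\Phi(x)=\frac{\|\omega(x)\|}{\|\omega(\Phi(x))\|}\ge0.99\qquad\text{for }x\in\mathcal G.$$

Let $\mathcal E$ be the success set, and let $v$ be its volume. By Lemma B.1, $\Phi(\mathcal E\cap\mathcal G)$ is disjoint from $\mathcal E$. Therefore $v+0.99(v-0.02)\le1$, so $v<0.52$. The matching upper bound is in Proposition 2.1. □

### B.3 Proof of Theorem 3.2

We use two standard bounds (Basu et al., 2006, Chapters 7 and 14). Both concern formulas in $\mathcal O(D)$ polynomials of degree $\mathcal O(D)$, and both are uniform in the coefficients.

- A subset of $\mathbb R^D$ defined by such a formula without quantifiers has at most $e^{\mathcal O(D^3)}$ connected components.
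- A subset of $\mathbb R^2$ defined by such a formula with two quantifier blocks, each of at most $D$ variables, has a quantifier-free description by $e^{\mathcal O(D^3)}$ polynomials of degree $e^{\mathcal O(D^3)}$.

A *regular fiber of codimension $t$* is a set

$$F=\{x\in\mathcal Q: f_1(x)=\dots=f_t(x)=0,\ \ \nabla f_1(x),\dots,\nabla f_t(x)\text{ are independent}\},$$

where $\deg f_i\le2$. It is an analytic manifold of dimension $D-t$. We write $\nabla_F$ for the gradient along $F$.

**Lemma B.3.** *There is a number $\Delta=e^{\mathcal O(D^3)}$ with the following property. Every regular fiber $F$ has at most $\Delta$ components. Moreover, for every polynomial $\phi$ of degree at most two,*

$$\int_{\mathbb R}\frac{dy}{h(y)}\le\Delta,\qquad\text{where } h(y)=\inf\{\|\nabla_F\phi(x)\|:x\in F,\ \phi(x)=y\}$$

*and $\inf\emptyset=\infty$.*

*Proof.* The first claim follows from the first bound above. For the second, let $F_\kappa$ be the compact part of $F$ in $[\kappa,1-\kappa]^D$ on which the Gram determinant of the $\nabla f_i$ is at least $\kappa>0$. Define $h_\kappa$ as $h$, with the infimum taken over $F_\kappa$.

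For $y\in\phi(F_\kappa)$, let $\xi(y)$ be the lexicographically least minimizer of $\|\nabla_F\phi\|$ on $F_\kappa\cap\{\phi=y\}$. The function $\|\nabla_F\phi\|^2$ is a ratio of Gram determinants of degree $\mathcal O(D)$. Hence the graph of each coordinate $\xi_i$ is defined by an $\exists\forall$ formula of the kind above. Each horizontal line therefore meets this graph in at most $e^{\mathcal O(D^3)}$ isolated points.

The curve $\xi$ is semialgebraic, hence piecewise $C^1$, and $0\le\xi_i\le1$. The one-dimensional area formula gives $\int|\xi_i'(y)|\,dy\le e^{\mathcal O(D^3)}$. Differentiating $\phi(\xi(y))=y$ gives $1\le h_\kappa(y)\|\xi'(y)\|$ for almost every $y\in\phi(F_\kappa)$. Thus $\int dy/h_\kappa\le e^{\mathcal O(D^3)}$. Let $\kappa\downarrow0$ and apply monotone convergence. □

*Proof of Theorem 3.2.* Put $\rho_0=36D^2\delta$. We may assume that $\rho_0\le1$. We prove the following claim by induction on $j$.

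> If $F$ is a regular fiber of codimension $t$ and $t+j<D$, then every deterministic adaptive scheme with $j$ measurements succeeds on a subset of $F$ of $(D-t)$-dimensional measure at most $V_j:=(2\Delta)^j4^D\rho_0$.

For $j=0$, the output is fixed, so the success set has diameter at most $\rho_0$ by Lemma B.1. There are at most $2^D$ projections onto $D-t$ coordinates. By Bézout's theorem, each has at most $2^t$ regular preimages in $F$ over any point. The area formula bounds the measure by $2^D2^t\rho_0^{D-t}\le V_0$.

For $j\ge1$, let $\phi$ be the first measurement. On each component of $F$ where $\phi$ is constant, the scheme continues as a fixed scheme with $j-1$ measurements. Together, these components contribute at most $\Delta V_{j-1}$.

On the other components, $\nabla_F\phi\ne0$ almost everywhere, by analyticity. Each set $\{x\in F:\phi(x)=y,\ \nabla_F\phi(x)\neq0\}$ is a regular fiber of codimension $t+1$. On it, the scheme again continues as a fixed scheme with $j-1$ measurements. By the coarea formula and Lemma B.3, these components contribute at most

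$$\int\frac{V_{j-1}}{h(y)}\,dy\le\Delta V_{j-1}.$$

This proves the claim.

Take $F=\mathcal Q$ and $j=K<D$. The success set has volume at most $(2\Delta)^D4^D\rho_0=e^{\mathcal O(D^4)}\delta$, which is below $1/2$ when $c_0$ is large. □

### B.4 Proof of Lemma 4.1

*Proof.* Fix a class, and suppose that $\zeta_e,\dots,\zeta_e^h$ are available for all of its members. This holds for $h=1$. The functions in (8) are then available.

After they are measured, every consistent matrix satisfies, for each member $e=(i,\alpha)$,

$$(\mathbf{ZW})_{ij}=\sum_{\alpha'=1}^qZ_{i\alpha'}\,y_{\alpha'}+\eta\sigma Z_e\zeta_e^{\,h}+\eta\sigma\sum_{e'=(i',\alpha')\ne e}Z_{i\alpha'}\,\zeta_{e'}^{\,h},$$

where the last sum runs over the other members of the class. The left side and the first sum are available. In the last sum, $(i,\alpha')\notin E$ by Definition 4.1, so $Z_{i\alpha'}$ is a known number. That sum is therefore available as well.

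It follows that $Z_e\zeta_e^h$ is available. Since $\zeta_e$ is an affine function of $Z_e$, so is $\zeta_e^{h+1}$. Induction on $h$ completes the proof. □

### B.5 Proof of Theorem 4.1

*Proof.* By Lemma 4.1, each of (8), (9) and (10) is a linear measurement. Their coefficients come from the recursion in Section B.4 and from polynomials of degree at most $d\le n$. This takes polynomially many arithmetic operations.

**Step 1: The error is always at most $\delta$.** Consider an accepted group. Since $d$ is even, $y_G\le1$ forces $\zeta_e\in J_e$ for every member $e$. This has three consequences.

1. Since $\zeta_e\in I_{e,T}$, we have $|\widehat Z_e-Z_e|\le4B2^{-T}\le\eta$.
2. Since $\zeta_e\in[0,1]$, the estimate of an entry in (8) has error at most $\eta\sigma$.
3. In round $t$ of stage (iii), we have $\zeta_e\in I_{e,t}$ and $2^tc\in\mathbb Z$. Hence $s_{e,t}2^t(\zeta_e-c)\in[w,1]$. By (6), the estimate of the entry in (9) has error at most $\eta\sigma$.

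All other entries are known exactly. In every run that reaches (11), therefore,

$$\|\widehat{\mathbf P}-\mathbf P\|_F\le\beta_1,\qquad\|\widehat{\mathbf R}-\mathbf R\|_F\le\beta_2,\qquad\|\widehat{\mathbf X}-\mathbf X\|_F\le\beta. \tag{17}$$

If (11) holds, then $\|\mathbf X\|_F\ge\|\widehat{\mathbf X}\|_F/2$. Hence $\|\widehat{\mathbf M}-\mathbf M\|_F\le\beta\le\delta\|\mathbf X\|_F\le\delta\|\mathbf M\|_F$. If (11) fails, the output is exact.

**Step 2: Distribution of the entries.** The column space of $\mathbf X$ is uniformly distributed. Thus $\mathbf P$ has the law of $\mathbf G\mathbf G_1^{-1}$, where $\mathbf G\in\mathbb R^{m'\times q}$ is standard Gaussian and $\mathbf G_1$ is its top $q\times q$ block.

The reciprocal of the norm of column $\alpha$ of $\mathbf G_1^{-1}$ is the distance from row $\alpha$ of $\mathbf G_1$ to the span of the other rows. It has the law of $|\mathcal N(0,1)|$. Consequently, each $Z_e$ is standard Cauchy. Each row of $\mathbf X$ is rotationally invariant and almost surely nonzero, so $W_{\alpha j}/C_{\alpha1}$ is also standard Cauchy. It follows that

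$$\mathbb P(|Z_e|>B)\le1/B,\qquad\mathbb P(|W_{\alpha j}|>B\sigma)\le1/B. \tag{18}$$

**Step 3: A group is rejected with probability at most $2p$.** Call $e\in E$ *good* if the following conditions hold:

- $|Z_e|\le B$;
- the $T$ entries of $\mathbf W$ used for $e$ in (9) have magnitude at most $B\sigma$;
- $\operatorname{dist}(2^t\zeta_e,\mathbb Z)\ge2w$ for $t=1,\dots,T$.

Given $\mathbf X$, each $2^t\zeta_e$ is uniform modulo one. Since $k/\eta\ge20$, we have $T+1\le4+3\log_2(k/\eta)\le k/\eta$. By (5) and (18), a given group has a member that is not good with probability at most

$$\frac{k(T+1)}B+4wTk\le\eta+p\le2p.$$

Suppose that $e$ is good. Then $\zeta_e\in I_{e,0}$. If $\zeta_e\in I_{e,t-1}$, the argument of $g$ in (9) has magnitude in $[w,1]$. Since $B\sigma+\eta\sigma<2B\sigma$, the outcome has the same sign as this argument, so $\zeta_e\in I_{e,t}$. By induction, $\zeta_e\in I_{e,T}$.

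The margin $2w$ shows that every point within $w2^{-T}$ of $\zeta_e$ lies in $J_e$. As $J_e$ has length at most $2^{-T}$, we obtain $|\ell_e(\zeta_e)|\le1-2w$. A group whose members are all good thus has $y_G\le ke^{-2wd}\le1$, and it is accepted.

**Step 4: The test (11) fails with probability at most $4p$.** By Markov's inequality and Step 2, each of the following bounds fails with probability at most $p$:

$$\sigma^2\le\frac{q^2\|\mathbf X\|_F^2}{m'np},\qquad\|\mathbf R\|_F^2\le\frac{q\|\mathbf X\|_F^2}{m'p},\qquad\|\mathbf G\|_F^2\le\frac{qm'}p,\qquad\|\mathbf G_1^{-1}\|_F\le\frac{q^{3/2}}p.$$

The last two give $\|\mathbf P\|_F\le q^2p^{-3/2}\sqrt{m'}$. With probability at least $1-4p$, (17) then yields

$$\beta\le\beta_2\|\mathbf P\|_F+\beta_1\|\mathbf R\|_F+3\beta_1\beta_2\le\frac{5\eta q^4}{p^2}\|\mathbf X\|_F=\frac\delta4\|\mathbf X\|_F.$$

In this case $\|\widehat{\mathbf X}\|_F\ge\frac34\|\mathbf X\|_F$, and (11) holds.

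**Step 5: The measurement count.** Stages (i)–(iii) take $D-|E|$ measurements. The tests (10) take at most $\lceil|E|/k\rceil$. By Steps 3 and 4, each active entry is measured directly with probability at most $6p$. Adding these terms proves (12). □

### B.6 Proof of Lemma 4.2

*Proof.* Choose an integer $b$ with $b^\gamma\ge3$. Let $t\ge1$ be minimal with $b^t\ge q$, so that $b^t\le bq$. For independent uniform $u,v\in[b]^t$, let $\mu=\mathbb E\|u-v\|^2$. The variance of $\|u-v\|^2$ is at most $tb^4$.

Put $h=\lceil b^2\sqrt{t/\varepsilon}\,\rceil$, and call $(u,v)$ an *edge* if $\big|\|u-v\|^2-\mu\big|\le h$. By Chebyshev's inequality, at least a fraction $1-\varepsilon$ of all pairs are edges.

At most $(2t+1)^{2h}$ integer vectors have squared norm at most $2h$. We can therefore color $[b]^t$ greedily with that many colors, so that distinct points of the same color have squared distance greater than $2h$. Classify the edges $(u,v)$ by the sum $u+v$ and the color of $u$.

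If $(u,v)$ and $(u',v')$ are distinct edges of one class, then $u\ne u'$. The parallelogram law gives

$$\|u-v'\|^2=\tfrac12\|u-v\|^2+\tfrac12\|u'-v'\|^2-\|u-u'\|^2<\mu-h.$$

Thus $(u,v')$ is not an edge, and each class is an induced matching. Since $h=\mathcal O(\sqrt t)$, the number of classes is at most

$$(2b)^t(2t+1)^{2h}=\mathcal O\big((3b)^t\big)=\mathcal O(q^{1+\gamma}),$$

with constants depending only on $\gamma$ and $\varepsilon$.

Now split $[a]$ into $\lceil a/q\rceil$ blocks of at most $q$ rows. For each block, label its rows and the $q$ columns by independent uniformly random injections into $[b]^t$. By averaging, some labeling makes at least a fraction $1-\varepsilon$ of the positions in the block edges. Put these positions in $E$, and use separate classes for different blocks. The total number of classes is $\mathcal O(\lceil a/q\rceil q^{1+\gamma})=\mathcal O((a+q)q^\gamma)$. □

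### B.7 Proof of Theorem 4.2

*Proof.* Put $a=\min\{m-r,\lfloor n/L\rfloor\}$. If $a=0$, then $m=r$, and we measure all $D=mn$ entries. Otherwise, apply Lemma 4.2 to the first $a$ rows of $\mathbf Z$, with parameters $\gamma/2$ and $\varepsilon/2$. Run CAR with $k=\lceil4/\varepsilon\rceil$ and $p=\varepsilon/24$.

By (7), we have $d+T=\mathcal O(q^{\gamma/2}\log^2(2/\delta))$, with a constant depending only on $\gamma$ and $\varepsilon$. Since $a+q\le2n/L$, there is a constant $A_1=A_1(\gamma,\varepsilon)$ such that

$$(d+T)\chi+q\le A_1q^\gamma\log^2(2/\delta)\,(a+q)\le\frac{2A_1}{A}\,n.$$

Assumption 4.1 therefore holds when $A\ge2A_1$. Theorem 4.1 gives

$$\mathbb EK\le D-(1-\varepsilon/2)|E|+1\le D-(1-\varepsilon)aq+1,$$

which is (13). If $n\ge Lm$, then $aq=S$. This gives the upper bound in (14), and Proposition 2.1 gives the lower bound. □

### B.8 Proof of Theorem 4.3

*Proof.* Let $E$ contain all $S$ positions, each forming its own class. Take $k=S$ and $p=1/18$, so that there is a single group. Since $q\le S$, (7) shows that Assumption 4.1 holds when $c_1$ is large.

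By Steps 3 and 4 of Section B.5, the group is accepted and (11) holds with probability at least $1-6p=2/3$. On this event, CAR takes $D-S+1=nr+1$ measurements.

Now omit the measurement (10) and all later measurements, and output the estimate prescribed for an accepted group. This scheme takes $nr$ measurements, and it outputs zero if $\mathbf C$ is singular. On the event above, its output equals that of CAR and therefore satisfies (3). Hence $K_{\rm ad}(\delta)\le nr$.

If also $\delta\le10^{-8}D^{-7}$, then Proposition 2.1 gives $K_{\rm ad}(\delta)\ge nr$, and Theorem 3.1 gives $K_{\rm non}(\delta)=D$. This proves (15). □
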